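# How Many Directions Can an Implicit Value Parameterization Accelerate? Tight Bounds for Tabular SGD with Stable Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

End-to-end model-based methods represent a value function as the value of a latent Markov chain. Gehring, Kawaguchi, Huang and Kaelbling found that, with $n$ one-hot features, this lets stochastic gradient descent (SGD) remove a constant residual about $n$ times faster. We ask how far the gain extends when the latent chain is tailored to a $d$-dimensional subspace of residuals. We require the average learning rate to be mean-square stable at initialization, and we ask for a fixed relative error at every residual size up to a given bound. For a random subspace with $\ln n\le d\le n/4$, the optimal number of samples is then, with high probability,

$$\Theta\big(\min\{n,\ d+d^4/n\}\big).$$

The ideal speed-up $n/d$ is therefore available up to $n^{1/3}$ directions, and only a constant factor remains beyond $\sqrt n$. The upper bound holds for every incoherent subspace. The lower bound covers every initialization, internal discount and batch size, and is witnessed by small residuals. We also show that it fails if residuals have one known large size and stability is not required.

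## 1 Introduction

Value iteration networks [19] and related methods [16] fit values by differentiating through a latent planning problem. Gehring et al. [10] analyzed the case where the latent model is a Markov reward chain. They showed that its gradient dynamics are those of ordinary regression with a preconditioner, which strongly amplifies the all-ones direction when the internal discount is near one. With one-hot features, they found a speed-up of order $n$ along that direction.

A bias parameter would also accelerate that direction. A latent chain has $n^2$ transition parameters, so one could hope for much more. Suppose that tasks share an environment and that their rewards are combinations of $d$ features, as in transfer with successor features [3]. Their value functions form a $d$-dimensional subspace. If the subspace is incoherent, an unrestricted preconditioner lets SGD learn each task from $O(d)$ samples. Can a well-chosen or pretrained latent chain do the same?

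We answer this question up to constant factors, for one-hot features, stable learning rates and guarantees that include small residuals. Our first result constructs a chain that learns any incoherent subspace from $O(d+d^4/n)$ samples. Our second shows that, in any chain, the fast directions are close to convex interpolations from a small set of states. From this we derive a matching lower bound for random subspaces. It applies, for example, to the value functions of random rewards in any doubly stochastic environment, even when the latent chain is the true model. A final example marks the scope of the lower bound.

The closest earlier result is the one-direction analysis of [10], and we know of no earlier bound on the number of directions. Dimension arguments against kernel methods [13] do not apply, because our targets lie in a known space of small dimension. Recent lower bounds for preconditioned regression restrict the preconditioner to a low-rank modification of the identity [21]. The obstruction here is instead the nonnegativity of transition probabilities.

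Our proofs borrow three ideas. The second-moment criterion for stability of SGD is known [7, 15], as is its use to bound a trace [20]. Stopping random walks at randomly chosen vertices is used in graph sparsification [8]. Bounding the size of a convex hull through the Gaussian measure of its polar goes back to [2, 11].

## 2 Framework

We use the supervised setting of [10] with $n$ states, one-hot features and one target $y_i$ per state. Each SGD step independently draws a uniformly random set $\mathcal B_t$ of $k$ states and descends the loss $\frac1{2k}\sum_{i\in\mathcal B_t}(\hat\theta_i-y_i)^2$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

### 2.1 Implicit parameterization

The parameters are latent rewards $w\in\mathbb R^n$ and logits $F\in\mathbb R^{n\times n}$, and both are trained. With $\sigma$ the row-wise softmax and $\eta\in[0,1)$ the internal discount,

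$$\hat\theta=A^{-1}w,\qquad A=I-\eta\sigma(F).$$

Taking $\eta=0$ gives the explicit parameterization. Differentiation yields

$$\frac{\partial\hat\theta_i}{\partial w_j}=(A^{-1})_{ij},\qquad 
\frac{\partial\hat\theta_i}{\partial F_{jl}}=\eta\,(A^{-1})_{ij}\,\sigma(F)_{jl}\big(\hat\theta_l-(\sigma(F)\hat\theta)_j\big).\tag{1}$$

The Jacobian $J$ thus gives the preconditioner of [10, Theorem 1],

$$P=JJ^\top=A^{-1}(I+\eta^2D)A^{-\top},\tag{2}$$

where $D$ is diagonal and nonnegative, and vanishes when $w=0$.

### 2.2 Stable learning rates

Rescaling $P$ is the same as rescaling the learning rate, so a comparison of parameterizations must say which rates are allowed. Near a zero-loss point $(w,F)$, the residual $r=\hat\theta-y$ evolves to first order as

$$r_{t+1}=\Big(I-\frac{\alpha_t}{k}P\sum_{i\in\mathcal B_t}e_ie_i^\top\Big)r_t.\tag{3}$$

A rate $\alpha$ is *stable* at $(w,F)$ for batch size $k$ if running (3) with $\alpha_t\equiv\alpha$ gives $\sup_t\mathbb E\|r_t\|^2<\infty$ for every $r_0$. This is the usual mean-square linear stability [15].

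A *scheme* is a choice of $\eta$, an initialization $(w_0,F_0)$, a batch size $k$ and rates $\alpha_0,\dots,\alpha_{T-1}\ge0$. It uses $kT$ samples. We call it stable if its average rate is stable at $(w_0,F_0)$. Individual steps may be much longer than the average.

### 2.3 The cost of learning a subspace

Let $U\subset\mathbb R^n$ have dimension $d$. The scheme may depend on $U$ in any way. The target is then drawn as $y=\hat\theta_0+x$, where $x$ is uniform on the sphere of radius $\rho\sqrt n$ in $U$. The relative error at *amplitude* $\rho$ is

$$\mathcal E(\rho)=\frac{\mathbb E\|\hat\theta_T-y\|^2}{\rho^2n},$$

where $\hat\theta_T$ is produced by the actual, nonlinear SGD on $(w,F)$.

**Definition 1.** For $\varepsilon\in(0,1)$, let $N_\varepsilon(U)$ be the least number of samples used by a stable scheme with $\mathcal E(\rho)\le\varepsilon$ for all $0<\rho\le1$.

Let $\Pi_U$ be the orthogonal projector onto $U$. We call $U$ *$\mu$-incoherent* if $(\Pi_U)_{ii}\le\mu d/n$ for all $i$.

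There are two natural benchmarks. The explicit parameterization needs at least $(1-\varepsilon)n$ samples, because it never changes an unsampled state. In contrast, running (3) with $k=1$ and $\alpha P$ replaced by $\frac n{\mu d}\Pi_U$ multiplies the expected squared error by at most $1-\frac1{\mu d}$ per step. That preconditioner needs only $O(\mu d\ln(1/\varepsilon))$ samples.

## 3 Limits of acceleration

We begin with the construction. All proofs are in the appendix.

**Theorem 1.** *For every $\mu$-incoherent subspace $U$ of dimension $d$,*

$$N_\varepsilon(U)\le C_{\varepsilon,\mu}\min\{n,\ d+d^4/n\}.$$

*The bound is attained with $w_0=0$, batch size one and a constant learning rate.*

For $U=\operatorname{span}(\mathbf 1)$ the cost is $O(1)$, which recovers the factor $n$ of [10]. In general, the construction makes $O(d)$ states nearly absorbing and expresses the other values as convex combinations of theirs. These states must carry large values. They therefore produce large gradients when sampled, which limits the learning rate and causes the term $d^4/n$.

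### 3.1 Structure of the fast directions

Interpolation from a few states turns out to be the only available mechanism. Call a matrix *substochastic* if it is nonnegative with row sums at most one.

**Theorem 2.** *Let $\alpha>0$ be stable at $(w,F)$ for batch size $k$, and put $K=(\alpha/k)P$. For every $\delta\in(0,1)$ there are a set $H$ of at most $5\delta n$ states and a substochastic $n\times|H|$ matrix $R$ such that*

$$\|z-Rz_H\|^2\le 8\delta^{-5}\,z^\top K^{-1}z\qquad\text{for all }z\in\mathbb R^n.$$

In the mean of (3), the directions learned within $o(n)$ samples are those on which $K$ has eigenvalues tending to infinity. By Theorem 2, a single interpolation rule reconstructs all of them from $o(n)$ states, with vanishing relative error. On these directions the end-to-end model thus behaves like an averager [12], or a soft state aggregation [18].

### 3.2 A matching lower bound

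Fix an $n\times n$ matrix $M$ with singular values in $[1/\kappa,1]$. Let $\Xi$ be an $n\times d$ matrix of independent standard Gaussians. We call the column space of $M\Xi$ a *$\kappa$-random subspace*.

The choice $M=I$ gives a uniformly random subspace. For an environment with doubly stochastic transition matrix $\mathsf T$ and discount $\gamma$, take $M=(1-\gamma)(I-\gamma\mathsf T)^{-1}$ and $\kappa=\frac{1+\gamma}{1-\gamma}$. The subspace then consists of the value functions of all combinations of $d$ Gaussian reward features.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ and $\kappa\ge1$ there is $c>0$ with the following property. Let $U$ be $\kappa$-random with $1\le d\le n/4$. With probability at least $1-3e^{-cn}$, every stable scheme using at most $c\min\{n,\ d+d^4/n\}$ samples has*

$$\lim_{\rho\to0}\mathcal E(\rho)>\varepsilon.$$

Since $\varepsilon$ may be close to one, this many samples are needed even to remove one percent of the error.

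**Corollary 1.** *Fix $\varepsilon$ and $\kappa$, and let $U$ be $\kappa$-random with $\ln n\le d\le n/4$. With probability tending to one as $n\to\infty$,*

$$N_\varepsilon(U)=\Theta\big(\min\{n,\ d+d^4/n\}\big).$$

Up to constant factors, there are three regimes.

| Number of directions | Optimal samples | Best speed-up over explicit SGD |
|---|---|---|
| $\ln n\le d\le n^{1/3}$ | $d$ | $n/d$ |
| $n^{1/3}\le d\le n^{1/2}$ | $d^4/n$ | $n^2/d^4$ |
| $n^{1/2}\le d\le n/4$ | $n$ | $1$ |

The exponent four has a short informal explanation. View the rows of a basis of $U$ as $n$ Gaussian points in $\mathbb R^d$. Theorem 2 requires a few points $v_j$ whose convex hull comes close to most of them. Gaussian geometry forces $\sum_j\|v_j\|^4\gtrsim d^5$, while stability allows only $\sum_j\|v_j\|^4\lesssim ndN$ after $N$ samples.

The proof uses only the form of (2), which gives two extensions. If $F$ is frozen, then (3) is exact with $D=0$, and Theorem 3 holds at every amplitude. Theorem 3 also holds for a latent MDP with several actions, provided each state has a unique greedy action at initialization. Near such a point the model coincides with its greedy chain.

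### 3.3 Outside the stable regime

Definition 1 requires both stability and success at small amplitudes. The lower bound does not survive dropping both requirements.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. Let $U$ be uniformly random with $\ln n\le d\le n/(C_\varepsilon\ln n)$. With probability tending to one, for each sufficiently large $\rho$ there is a scheme with $T=1$, $k\le C_\varepsilon d\ln n$ and $\mathcal E(\rho)\le\varepsilon$. The scheme depends on $\rho$ and is not required to be stable.*

For $d=n^{2/3}$, this uses $O(n^{2/3}\ln n)$ samples, whereas every frozen chain with a stable rate needs $\Omega(n)$. The scheme writes the target into the transition logits, and saturation of the softmax contains the overshoot at the sampled states. A single large step is also known to separate neural networks from their kernels [1, 5].

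## 4 Conclusion

For tabular SGD with stable rates and guarantees that include small residuals, an unbounded speed-up extends from the one direction of [10] to any $o(\sqrt n)$ incoherent directions. For random subspaces it extends no further, and the optimal cost is $\min\{n,d+d^4/n\}$ up to constants.

Our chains are designed from the subspace, and we do not show that pretraining finds them. We also leave open the optimal cost when only one of the two requirements in Definition 1 is removed.

## A Proofs of theoretical results

Throughout, $C$ denotes an absolute constant whose value may change, and $\circ$ is the entrywise product.

### A.1 A stability lemma

**Lemma 1.** *Let $\alpha>0$ and $K=(\alpha/k)P=GG^\top$, where $G$ is square with rows $g_i^\top$.*

*(a) If $\alpha$ is stable, then every symmetric matrix $S$ satisfies*

$$\sum_i(g_i^\top Sg_i)^2\le2\sum_i\|Sg_i\|^2.\tag{4}$$

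*(b) If $k=1$ and $\|K^{1/2}\circ K^{1/2}\|\le2$, then $\alpha$ is stable.*

*Proof.* In the coordinates $G^{-1}r$, a step of (3) multiplies by the symmetric matrix $W=I-\sum_{i\in\mathcal B}g_ig_i^\top$. Second moments evolve by the self-adjoint map $\mathcal T(S)=\mathbb E[WSW]$. Matrices of the form $zz^\top$ span the symmetric matrices, so stability is equivalent to $\|\mathcal T\|\le1$. Expanding,

$$\langle S,\mathcal TS\rangle=\|S\|_F^2-\frac{2k}n\sum_i\|Sg_i\|^2+\mathbb E\sum_{i,j\in\mathcal B}(g_i^\top Sg_j)^2.$$

Dropping the terms with $i\ne j$ proves (a).

For (b), take $G=K^{1/2}$, $f_i=G^{1/2}e_i$ and $S'=G^{1/2}SG^{1/2}$. The matrices $f_if_i^\top$ have Gram matrix $G\circ G$. Hence

$$\sum_i(g_i^\top Sg_i)^2=\sum_i\langle S',f_if_i^\top\rangle^2\le2\|S'\|_F^2\le2\|SG\|_F^2,$$

where the last step is the arithmetic-geometric mean inequality in an eigenbasis of $G$. As $k=1$, we get $\langle S,\mathcal TS\rangle\le\|S\|_F^2$ for all symmetric $S$.

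The map $\mathcal T$ preserves positive semidefiniteness. Splitting $S=S_+-S_-$ and writing $|S|=S_++S_-$ therefore gives $\langle S,\mathcal TS\rangle\ge-\langle|S|,\mathcal T|S|\rangle\ge-\|S\|_F^2$. Thus $\|\mathcal T\|\le1$. ∎

### A.2 Proof of Theorem 1

The choice $\eta=0$, $k=\alpha=1$ is stable and has error $(1-1/n)^T$. Hence $N_\varepsilon(U)\le\lceil n\ln(1/\varepsilon)\rceil$. Put

$$q=\Big\lfloor\frac{\varepsilon n}{336\mu d^2}\Big\rfloor.$$

If $q=0$, then $d^4/n\ge(\varepsilon/336\mu)^2n$ and we are done. Assume $q\ge1$.

**The chain.** Let $X$ be a basis matrix of $U$ with $X^\top X=nI$ and rows $u_i$, so that $\|u_i\|^2\le\mu d$. At amplitude one, $x=Xc$ with $c$ uniform on the unit sphere, and $\mathbb Ex_i^2\le\mu$.

Let $m$ be a power of two with $2d\le m<4d$. Pad $u_i$ and $c$ with zeros to length $m/2$. Put $s=\sqrt\mu\,d$, so that $\|u_i\|_1\le s$. Let $\mathbf 1,\omega_2,\dots,\omega_m$ be the rows of a Hadamard matrix of order $m$. We define a stochastic $n\times m$ matrix $\beta$ with three kinds of rows.

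- The first $m$ states form the set $H$ of *hubs*, with $\beta_i=e_i$.
- Each vector $(\mathbf 1\pm\omega_l)/m$, for $2\le l\le m$, is the row of $(q-1)m/2$ further states.
- Every remaining state has $\beta_i=\frac1s(u_i^+,u_i^-)+\big(1-\frac{\|u_i\|_1}s\big)\frac{\mathbf 1}m$, where $u_i^\pm$ are the positive and negative parts of $u_i$.

Call the first two kinds *special*. There are at most $qm^2\le16qd^2\le n$ special states, and

$$\sum_{i\text{ special}}\beta_i\beta_i^\top=qI+(q-1)\tfrac{m-2}m\mathbf 1\mathbf 1^\top.\tag{5}$$

In particular $\beta^\top\beta\succeq qI$. Every non-hub row satisfies $\|\beta_i\|^2\le4/d$. Put $b=4/d+1/q$ and $a=1/(2b)$. Then for all $z\in\mathbb R^m$,

$$\sum_i\|\beta_i\|^2(\beta_i^\top z)^2\le\tfrac4d\|\beta z\|^2+\|z\|^2\le b\|\beta z\|^2.\tag{6}$$

**SGD on the hub values.** Let $v=s(c,-c)$ and $\xi=\beta v-x$. Then $v\perp\mathbf 1$, $\|v\|^2=2\mu d^2$, and $\xi$ vanishes outside the special states. By (5),

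$$\mathbb E\|\xi\|^2\le2\big(q\|v\|^2+16\mu qd^2\big)=36\mu qd^2,\qquad 
\mathbb E\|\xi_H\|^2\le2\big(\|v\|^2+\mu m\big)\le12\mu d^2.$$

Consider the recursion $v_{t+1}=v_t-a\beta_i(\beta_i^\top v_t-x_i)$, with $v_0=0$ and $i$ uniform. Write $r=\beta v_t-x$, so that $r-\xi=\beta(v_t-v)$. Averaging over $i$,

$$\begin{aligned}
\frac na\Big(\mathbb E_i\|v_{t+1}-v\|^2-\|v_t-v\|^2\Big)
&=-\|r\|^2-\|r-\xi\|^2+\|\xi\|^2+a\sum_i\|\beta_i\|^2r_i^2\\
&\le-\|r\|^2+\|\xi\|^2+2a\sum_i\|\beta_i\|^2\xi_i^2\\
&\le-\|r\|^2+2\|\xi\|^2+q\|\xi_H\|^2.
\end{aligned}$$

The second line uses $r_i^2\le2(r_i-\xi_i)^2+2\xi_i^2$, inequality (6) and $2ab=1$. Summing over $t<N$,

$$\frac1N\sum_{t<N}\frac{\mathbb E\|\beta v_t-x\|^2}n\le\frac{4b\mu d^2}N+\frac{84\mu qd^2}n.$$

The right side is at most $\varepsilon/2$ when $N=\lceil16b\mu d^2/\varepsilon\rceil$, and this $N$ is $O_{\varepsilon,\mu}(d+d^4/n)$. Fix a time $T<N$ at which the expected relative error is at most $\varepsilon/2$. By linearity, the same bound holds at every amplitude.

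**The actual dynamics.** Let $Q=[\,\beta\ \ 0\,]\in\mathbb R^{n\times n}$. For small $h>0$, choose

$$\eta=1-h,\qquad\alpha=ah^2,\qquad w_0=0,\qquad\sigma(F_0)=(1-h^2)Q+h^2\mathbf 1\mathbf 1^\top/n.$$

Put $z_t=w_t/h$ and $\Psi_t=h(I-\eta\sigma(F_t))^{-1}$. The matrix $\Psi_t$ is stochastic, and $\hat\theta_t=\Psi_tz_t$. The reward update is exactly

$$z_{t+1}=z_t-a(\Psi_tz_t-x)_i\,\Psi_t^\top e_i.\tag{7}$$

Let $h\to0$ with $n$ and $T$ fixed. The following estimates are uniform over $t\le T$, all sample sequences and $\|x\|\le\sqrt n$.

By (7), $z_t=O(\|x\|)$. By (1), each logit then moves by $O(h)$, so each transition probability changes by a factor $1+O(h)$. Hence $\sigma(F_t)\to Q$, and each hub $j$ has $1-\sigma(F_t)_{jj}=O(h^2)$. It follows that

$$(\Psi_t)_{jj}\ge\frac h{1-\eta\sigma(F_t)_{jj}}\to1\qquad(j\in H).$$

The identity $\Psi_t=hI+\eta\sigma(F_t)\Psi_t$ now gives $\Psi_t\to Q$. With $Q$ in place of $\Psi_t$, the solution of (7) is $(v_t,0)$. Therefore $\|\hat\theta_T-\beta v_T\|=o(1)\|x\|$. For small $h$ we obtain $\mathcal E(\rho)\le\varepsilon$ for all $0<\rho\le1$.

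**Stability.** Since $w_0=0$, we have $\alpha P=a\Psi_0\Psi_0^\top\to a\beta\beta^\top$. Let

$$B=(\beta\beta^\top)^{1/2}=\beta(\beta^\top\beta)^{-1/2}\beta^\top.$$

The hub block of $B$ is $(\beta^\top\beta)^{-1/2}$. The operator norm is submultiplicative for entrywise products [9], so the hub block of $B\circ B$ has norm at most $1/q$. Row $i$ of $B\circ B$ sums to $\|\beta_i\|^2$, so its non-hub diagonal block has norm at most $4/d$.

The matrix $B\circ B$ is positive semidefinite, so its norm is at most the sum of these two norms. Thus $a\|B\circ B\|\le ab=1/2$. By continuity of the matrix square root, Lemma 1(b) applies for small $h$. ∎

### A.3 Proof of Theorem 2

By (2), $K=GG^\top$ with $G=A^{-1}\Lambda$ for a positive diagonal matrix $\Lambda$. Taking $S=I$ in (4) gives $\sum_i\|g_i\|^4\le2\sum_i\|g_i\|^2$. By Cauchy–Schwarz, $\|G\|_F^2\le2n$.

Run the latent chain, killing it with probability $1-\eta$ at each step. Then $(A^{-1})_{ij}$ is the expected number of visits to $j$ from $i$, counting time zero. For a set $H$, let $p^H_{ij}$ be the probability, starting from $i$, of visiting $j$ strictly before any visit to $H$. This decreases as $H$ grows, and it vanishes if $i\in H$ or $j\in H$.

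Include each state in $H_0$ independently with probability $\delta$. On a fixed trajectory, the $l$-th distinct state is reached before $H_0$ with probability $(1-\delta)^l$. Hence $\mathbb E\sum_{i,j}p^{H_0}_{ij}\le n/\delta$, and some $H_0$ satisfies

$$|H_0|/\delta+\delta\sum_{i,j}p^{H_0}_{ij}\le2n.$$

Form $H$ by adding to $H_0$ every state $j$ for which at least one of the following holds:

- row $j$ of $p^{H_0}$ has sum greater than $2/\delta^2$;
- column $j$ of $p^{H_0}$ has sum greater than $2/\delta^2$;
- $G_{jj}^2>2/\delta$.

Each condition adds at most $\delta n$ states, so $|H|\le5\delta n$. All row and column sums of $p^H$ are at most $2/\delta^2$.

Let $R_{ij}$ be the probability that the chain from $i$ first meets $H$ at $j$. Let $\Gamma_{ij}$ be its expected number of visits to $j$ before meeting $H$. The strong Markov property gives

$$A^{-1}=\Gamma+R\,(A^{-1})_H,\qquad0\le\Gamma_{ij}\le p^H_{ij}(A^{-1})_{jj},$$

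where the subscript $H$ selects rows. Therefore

$$0\le(G-RG_H)_{ij}\le p^H_{ij}G_{jj}\le\sqrt{2/\delta}\;p^H_{ij}.$$

The squared operator norm of a nonnegative matrix is at most its largest row sum times its largest column sum. So $\|G-RG_H\|^2\le8\delta^{-5}$. Applying this matrix to $G^{-1}z$ proves the theorem. ∎

### A.4 Proof of Theorem 3

Let $X=M\Xi$, with rows $u_i$. The singular values of $\Xi$ lie in $[\sqrt n-\sqrt d-t,\ \sqrt n+\sqrt d+t]$ with probability at least $1-2e^{-t^2/2}$ [6]. Taking $t=\sqrt n/6$ shows that, with probability at least $1-2e^{-n/72}$,

$$\frac n{9\kappa^2}I\preceq X^\top X\preceq4nI.\tag{8}$$

Fix $\delta\in(0,1/8]$, to be chosen at the end. Let $\mathcal V$ be the set of $\lfloor5\delta n\rfloor\times d$ matrices with entries in $\delta\mathbb Z$ and Frobenius norm at most $2\sqrt{nd}$. For $V\in\mathcal V$ with rows $v_j$, define

$$\mathcal C_V=\{z\in\mathbb R^d:\ |\langle z,v_j\rangle|\le\delta d\ \text{ for all }j\}.$$

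**Lemma 2.** *With probability at least $1-e^{-\delta nd}$, every $V\in\mathcal V$ satisfies*

$$\sum_i\operatorname{dist}(u_i,\mathcal C_V)^2\le C\Big(\frac n{\delta^4d^4}\sum_j\|v_j\|^4+\delta\ln(1/\delta)\,nd\Big).$$

*Proof.* Let $g$ be a standard Gaussian vector in $\mathbb R^d$, and put $\pi_V=\mathbb P(g\in\mathcal C_V)$. The inequalities of Šidák [17] and Maurey [14] state, respectively, that

$$\pi_V\ge\prod_j\mathbb P\big(|\langle g,v_j\rangle|\le\delta d\big),\qquad 
\mathbb E\,e^{\operatorname{dist}(g,\mathcal C_V)^2/4}\le1/\pi_V.$$

We have $-\ln\mathbb P(|g_1|\le t)\le C/t^4$ for all $t>0$. For $t\ge2$ this follows from $\mathbb Eg_1^4=3$, and for $t<2$ from $\mathbb P(|g_1|\le t)\ge t/C$. Hence

$$\ln(1/\pi_V)\le C\sum_j\|v_j\|^4/(\delta d)^4.$$

The function $f(X)=\exp\big(\frac14\sum_i\operatorname{dist}(u_i,\mathcal C_V)^2\big)$ is convex. If $\Xi'$ is an independent copy of $\Xi$, then $X+(I-MM^\top)^{1/2}\Xi'$ has the law of $\Xi$. Jensen's inequality gives $\mathbb Ef(X)\le\mathbb Ef(\Xi)\le\pi_V^{-n}$.

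To count $\mathcal V$, note that $V/\delta$ is an integer matrix with $\delta^3\|V/\delta\|_F^2\le4\delta nd$. Thus

$$|\mathcal V|\le e^{4\delta nd}\Big(\sum_{l\in\mathbb Z}e^{-\delta^3l^2}\Big)^{5\delta nd}\le e^{C\delta\ln(1/\delta)nd}.$$

By Markov's inequality and a union bound, $f(X)\le\pi_V^{-n}|\mathcal V|e^{\delta nd}$ holds for all $V$ with the stated probability. Taking logarithms finishes the proof. ∎

Assume from now on that (8) and the conclusion of Lemma 2 hold. Neither event refers to a scheme. Take any stable scheme with

$$N=kT\le\tfrac12\delta^8\min\{n,\ d+d^4/n\}.$$

We may assume that its average rate $\bar\alpha$ is positive, since otherwise $\mathcal E\equiv1$. Put $K=(\bar\alpha/k)P$, evaluated at initialization, and $\tau=N/\delta$. Let $\Pi$ project onto the eigenvectors of $K$ with eigenvalue greater than $n/\tau$. Set $Y=\Pi X$, with rows $Y_i$.

**Reduction to the fast directions.** Fix the sequence of batches. The iterates are smooth in $x$ and do not move when $x=0$. The residuals therefore follow (3) from $r_0=-x$, up to an error $O(\|x\|^2)$. Since the batches are independent, Jensen's inequality gives

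$$\lim_{\rho\to0}\mathcal E(\rho)\ge\frac1d\Big\|\prod_{t<T}\Big(I-\frac{\alpha_t}nP\Big)\Pi_U\Big\|_F^2.$$

On an eigenvector of $K$ with eigenvalue $\lambda\le n/\tau$, the matrices $\alpha_tP/n$ act as nonnegative scalars with sum $N\lambda/n\le\delta$. The product thus acts as a scalar that is at least $1-\delta$. By (8), $\Pi_U\preceq\frac{9\kappa^2}nXX^\top$. Therefore

$$\lim_{\rho\to0}\mathcal E(\rho)\ge(1-\delta)^2\Big(1-\frac{\operatorname{tr}(\Pi\,\Pi_U)}d\Big)\ge(1-\delta)^2\Big(1-9\kappa^2\frac{\|Y\|_F^2}{nd}\Big).\tag{9}$$

It remains to bound $\|Y\|_F$.

**A fourth-moment bound.** Write $K=GG^\top$ and $Z=G^{-1}Y$. Then

$$Z^\top Z=Y^\top K^{-1}Y\preceq\frac\tau nX^\top X\preceq4\tau I.\tag{10}$$

Apply (4) with $S=ZZ^\top$. Since $Z^\top g_i=Y_i$, this gives

$$\sum_i\|Y_i\|^4\le2\sum_i\|ZY_i\|^2\le8\tau\|Y\|_F^2.\tag{11}$$

**Case $d^3\le n$.** Here $\tau\le\delta^7d$. By Cauchy–Schwarz, the left side of (11) is at least $\|Y\|_F^4/n$. Hence $\|Y\|_F^2\le8\tau n\le8\delta^7nd$.

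**Case $d^3>n$.** Here $\tau\le\delta^7\min\{n,d^4/n\}$. Take $H$ and $R$ from Theorem 2, and apply that theorem to each column of $Y$. By (10),

$$\|Y-RY_H\|_F^2\le32\delta^{-5}\tau d\le32\delta^2nd.$$

Round the entries of $Y_H$ toward zero to multiples of $\delta$. Call the result $V$, and put $Y'=RV$. Each row of $RY_H-Y'$ has norm at most $\delta\sqrt d$. Together with $\|Y\|_F\le\|X\|_F\le2\sqrt{nd}$, this gives

$$\|Y-Y'\|_F\le7\delta\sqrt{nd},\qquad\|Y'\|_F\le3\sqrt{nd}.$$

After padding with zero rows, $V$ belongs to $\mathcal V$. By (11), $\sum_j\|v_j\|^4\le32\tau nd\le32\delta^7d^5$. Let $X'$ be the matrix whose $i$-th row is the point of $\mathcal C_V$ nearest to $u_i$. Lemma 2 gives

$$\|X-X'\|_F^2\le C\delta\ln(1/\delta)\,nd.$$

Every row of $Y'$ lies in the convex hull of $0$ and the $v_j$, so $\langle X',Y'\rangle\le\delta nd$. Since $\Pi$ is an orthogonal projector,

$$\begin{aligned}
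\|Y\|_F^2=\langle X,Y\rangle&=\langle X,Y-Y'\rangle+\langle X-X',Y'\rangle+\langle X',Y'\rangle\\
&\le C\sqrt{\delta\ln(1/\delta)}\;nd.
\end{aligned}$$

In both cases, the right side of (9) is at least $(1-\delta)^2\big(1-C\kappa^2\sqrt{\delta\ln(1/\delta)}\big)$. Choose $\delta=\delta(\varepsilon,\kappa)$ so that this exceeds $\varepsilon$, and take $c=\delta^8/2$. ∎

### A.5 Proof of Corollary 1

Each row $u_i$ of $X=M\Xi$ is a standard Gaussian vector multiplied by a scalar of size at most one. By Gaussian concentration [4], all rows satisfy $\|u_i\|^2\le9d$ with probability at least $1-ne^{-2d}\ge1-1/n$. Together with (8), this gives $(\Pi_U)_{ii}\le81\kappa^2d/n$. Theorem 1 applies with $\mu=81\kappa^2$, and Theorem 3 gives the matching lower bound. ∎

### A.6 Proof of Theorem 4

Let $X$ be a basis matrix of $U$ with $X^\top X=nI$ and rows $u_i$, so that $\langle u_i,u_j\rangle=n(\Pi_U)_{ij}$. With probability tending to one,

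$$\max_i\|u_i\|^2\le81d,\qquad\|\Pi_U\mathbf 1\|^2\le81d,\qquad\max_{i\ne j}|\langle u_i,u_j\rangle|\le\nu:=C\sqrt{d\ln n}.$$

The first bound was proved in A.5, and the second follows from it by rotation invariance. For the third, the vector $((\Pi_U)_{ij})_{j\ne i}$ has a rotation-invariant law and squared length at most $(\Pi_U)_{ii}$. Concentration on the sphere [4] and a union bound then give the claim.

At amplitude one, these bounds imply $\mathbb Ex_i^2\le C$ and $\mathbb Ex_i^4\le C$. They also imply $\mathbb E\bar x^2\le C/n$, where $\bar x$ is the mean entry of $x$. We first work at amplitude one, keep $w$ frozen and allow zero transition probabilities. We remove these simplifications at the end.

**The chain.** Take $\eta=1/2$ and parameters $b\ge1$ and $\delta\in(0,1)$. States 1 and 2 are absorbing, with rewards $b$ and $-b$. All other rewards are zero. Independently declare each other state a *sensor* with probability $\delta$, and a *receiver* otherwise.

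A receiver moves to states 1 and 2 with probability $1/2$ each. A sensor $i$ moves to each receiver $j$ with probability

$$p_{ij}=\frac{\nu+\langle u_i,u_j\rangle}{2n\nu}\in[0,1/n],$$

and splits its remaining probability equally between states 1 and 2. The initial values are $\pm2b$ at states 1 and 2, and zero elsewhere.

**One step.** Use the rate $\alpha=8n\nu/(\delta b^2)$. Let $\chi_i=1/(\delta k)$ if $i$ is a sensor in the batch, and $\chi_i=0$ otherwise. Define

$$\tilde x=\sum_{i\ge3}\chi_i\zeta_i,\qquad\zeta_i=x_i(\nu\mathbf 1+Xu_i).$$

Let $j$ be a receiver outside the batch. For $i\ne j$, the entry $(A^{-1})_{ij}$ is $p_{ij}/2$ if $i$ is a sensor and zero otherwise. By (1), the two logits of $j$ move by $\pm\tilde x_j/b$. Its new value is thus $b\tanh(\tilde x_j/b)$, which differs from $x_j$ by at most $|\tilde x_j-x_j|+x_j^2/b$.

The variables $\chi_i$, for $i\ge3$, have mean $1/n$. They are exchangeable and nonpositively correlated, so their covariance matrix has norm at most $\mathbb E\chi_i^2=1/(\delta kn)$. Also,

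$$\frac1n\sum_{i=1}^n\zeta_i=x+\nu\bar x\mathbf 1,\qquad\mathbb E\|\zeta_i\|^2\le Cn\nu^2.$$

Averaged over $x$, the estimate $\tilde x$ therefore has variance at most $Cn\nu^2/(\delta k)$ and squared bias at most $C\nu^2$. As $k\le n$, we obtain $\mathbb E\|\tilde x-x\|^2\le Cn\nu^2/(\delta k)$.

The remaining states are the absorbing states, the sensors and the sampled receivers. This set is independent of $x$ and has expected size at most $2+\delta n+k$. All values stay in $[-2b,2b]$, so each such state contributes at most $Cb^2$ in expectation. The expected relative error is thus at most

$$C\Big(\frac{\nu^2}{\delta k}+\frac1{b^2}+b^2\Big(\delta+\frac kn\Big)\Big).$$

Choose $b$ large and then $\delta$ small, both depending only on $\varepsilon$. Next choose $k$ to be a large enough multiple of $d\ln n$. If $C_\varepsilon$ is large enough, the assumption on $d$ makes $k/n$ small, and the bound is at most $\varepsilon/2$. Fix a set of sensors that does at least as well as the average.

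**Removing the simplifications.** The updated probabilities are proportional to $\sigma(F)_{jl}\exp(\Delta F_{jl})$. By (1), they depend continuously on the initial stochastic matrix, including at its boundary. We may therefore make all initial probabilities positive while keeping the error at most $3\varepsilon/4$.

Finally, multiply $w_0$ and $x$ by $\rho$, divide $\alpha$ by $\rho^2$, and train $w$ as well. The logit update is unchanged. The update of $w$ is $O(1/\rho)$, uniformly over targets and batches, so its effect on the relative error vanishes as $\rho\to\infty$. Hence $\mathcal E(\rho)\le\varepsilon$ for all sufficiently large $\rho$. ∎
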